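\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Pl}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Eh}{\widehat{\mathbb E}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tp}{T_1^{\bpi}}
\newcommand{\Ta}{T_1^{\bal}}
\newcommand{\Sp}{S_{\bpi}}
\newcommand{\Sa}{S_{\bal}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Stationary Markov Modulated Poisson Processes,\\ How Far the Stochastic Order Can Fail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asanjarani and Nazarathy conjectured that in every irreducible Markov Modulated Poisson Process (MMPP), the time-stationary first event time $\Tp$ stochastically dominates the event-stationary one, $\Ta$. We consider the least factor $R_p$ such that $\Pl(\Ta>t)\le R_p\,\Pl(\Tp>t)$ for all $t$ and all irreducible MMPPs with $p$ phases. The conjecture says that $R_p=1$. We prove that
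\[
R_p\sim\sqrt{p/\log p}\qquad\text{as }p\to\infty .
\]
Thus the conjecture is false for all large $p$, and no constant factor repairs it. The lower bound comes from a cyclic MMPP. The upper bound comes from an inequality for the mean residual life of a phase-type distribution with arbitrary transition structure, under a tail condition that all MMPPs satisfy. In contrast, two other relaxations hold uniformly in $p$. We have $\Ta\le_{\rm st}2\,\Tp$, and $\Pl(\Ta>t)$ exceeds $\Pl(\Tp>t)$ by at most $0.2984\ldots$. Neither constant can be lowered uniformly in $p$.
\end{abstract}

\section{Introduction}

A Markov Modulated Poisson Process (MMPP) generates events at a rate that depends on the state, or phase, of a finite irreducible Continuous Time Markov Chain (CTMC). It is among the most common models of bursty traffic, see \cite{FM}. There are two ways to observe it in equilibrium. An observer who arrives at an arbitrary time sees the \emph{time-stationary} version and waits $\Tp$ for the next event. An observer who arrives with a typical event sees the \emph{event-stationary} version and waits $\Ta$. If events come in bursts, one expects the second observer to wait less.

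Asanjarani and Nazarathy \cite{AN} studied four ways to make burstiness precise. We keep their numbering:
\begin{description}
\item (I) The counts are asymptotically overdispersed.
\item (II) The hazard rate of $\Ta$ is non-increasing.
\item (III) The squared coefficient of variation of $\Ta$ is at least $1$.
\item (IV) $\Ta\le_{\rm st}\Tp$, that is, $\Pl(\Ta>t)\le\Pl(\Tp>t)$ for all $t\ge0$.
\end{description}
They proved all four for MMPPs with two phases and for Markov switched Poisson processes. For general MMPPs, (I) holds, and (II) fails by an example of Telek and Horv\'ath reported in \cite{AN}. Properties (III) and (IV) were asserted in the preprint \cite{AN18} and later posed as conjectures in \cite{AN}, where they passed tests on millions of random instances of orders $3$ to $6$.

Our question is how much of the two-phase result (IV) survives with $p$ phases. Define
\begin{equation}\label{eq:R}
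R_p=\sup\frac{\Pl(\Ta>t)}{\Pl(\Tp>t)},
\end{equation}
where the supremum is over all $t\ge0$ and all irreducible MMPPs of order $p$. The ratio in \eqref{eq:R} equals the hazard rate of $\Tp$ at $t$ divided by the mean event rate. So (IV) says that a period of silence never makes an event more imminent than it is on average, and $R_p$ is the largest factor by which silence can do so. By \cite{AN}, $R_2=1$. We prove that, as $p\to\infty$,
\begin{equation}\label{eq:main}
R_p=\sqrt{\frac{p}{\log p+O(\log\log p)}}\,.
\end{equation}
Equivalently, violating (IV) by a large factor $r$ takes $(2+o(1))\,r^2\log r$ phases. The Poisson structure matters here: for the Erlang renewal process of order $p$, the same ratio tends to $p$ as $t\to\infty$. We also find the best constants, valid for all orders, when (IV) is relaxed by a change of time scale or by an additive error.

The ratio in \eqref{eq:R} is a one-sided version of the $J$-function of van Lieshout and Baddeley \cite{LB}, for which values above $1$ are read as repulsion between points. Bedford and van den Berg \cite{BB} showed on the line that $J\equiv1$ does not characterize the Poisson process. Our example has a cyclic generator, as do the example of Telek and Horv\'ath and the recent counterexamples of Shmalo \cite{Sh} to a different ordering conjecture, due to Ross. We know of no earlier estimate of the growth of $R_p$.

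Most of the work is in the upper bound. Its closest predecessors are the theorems of Aldous and Shepp \cite{AS} and O'Cinneide \cite{OC}, by which the Erlang distribution is the least variable phase-type distribution of a given order and mean; see also \cite{HHHT}. Those two theorems do not help directly, because $\Ta$ is already at least as variable as an exponential. What we need is variability far out in the tail. We obtain it by conditioning on loop erasures of short pieces of the path. The decomposition of a Markov path along its loop erasure is classical \cite{La,LJ}, and Chiclana and Peres \cite{CP} used it to bound variances of hitting times from below. We combine it with an entropy bound for overshoots and with a bound on how often phases can be reused.

Section~\ref{sec:pre} sets up notation and proves two lemmas. Section~\ref{sec:main} proves \eqref{eq:main}. Section~\ref{sec:free} gives the bounds that do not depend on the order, and Section~\ref{sec:end} concludes.

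\section{Preliminaries}\label{sec:pre}

\paragraph*{MMPP:} An MMPP of order $p$ is given by an irreducible $p\times p$ generator $Q$ and a non-zero matrix $D=\mathrm{diag}(\lambda_i)$ with $\lambda_i\ge0$. Put $C=Q-D$. Let $X(\cdot)$ be the phase process, $\bpi$ its stationary distribution, $\lambda^*=\bpi D\one$ the mean event rate, and $\bal=\bpi D/\lambda^*$. As in \cite{AN},
\[
\Sp(t):=\Pl(\Tp>t)=\bpi e^{Ct}\one,\qquad \Sa(t):=\Pl(\Ta>t)=\bal e^{Ct}\one .
\]
Since $\bpi C=-\lambda^*\bal$, we have
\begin{equation}\label{eq:palm}
\Sp(t)=1-\lambda^*\int_0^t\Sa(s)\,ds=\lambda^*\,\E(\Ta-t)_+ .
\end{equation}
Conditioning on the phase process and using Jensen's inequality gives the standard bound on the void probabilities of a Cox process,
\begin{equation}\label{eq:jensen}
\Sp(t)=\E_{\bpi}\exp\Big(-\int_0^t\lambda_{X(s)}\,ds\Big)\ge e^{-\lambda^*t}.
\end{equation}
Incidentally, integrating \eqref{eq:jensen} gives $\E\Tp\ge1/\lambda^*=\E\Ta$, which is equivalent to (III) by Lemma~2.1 of \cite{AN}. So of the two conjectures only (IV) needs new arguments.

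\paragraph*{Phase-type times and loop erasure:} A phase-type random variable $T$ of order $p$ is the absorption time of a CTMC with $p$ transient states. We again write $X(\cdot)$ for the chain and $C$ for its sub-generator. We allow the chain to start in the absorbing state, and we do not assume that $C$ is irreducible.

Let $0=\sigma_0<\sigma_1<\cdots$, where $\sigma_1,\sigma_2,\ldots$ are the points of a Poisson process of rate $\omega>0$, independent of $X$. We call these points \emph{marks}. They cut $[0,T)$ into \emph{blocks} $[\sigma_{j-1},\sigma_j\wedge T)$, $j=1,\ldots,K$, of lengths $\tau_j>0$.

The \emph{loop erasure} of a sequence of states $(y_0,\ldots,y_k)$ is the sequence $(x_1,\ldots,x_m)$ of distinct states in which $x_1=y_0$, and $x_{i+1}$ is the state that follows the last occurrence of $x_i$. It ends when $x_m=y_k$. Let $\gamma_j$ be the loop erasure of the sequence of states occupied during block $j$, and set
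\[
\Gamma=(\gamma_1,\ldots,\gamma_K),\qquad \ell=|\gamma_1|+\cdots+|\gamma_K|,
\]
where $|\gamma|$ is the number of states in $\gamma$. Note that $\Gamma$ takes countably many values. The next lemma is a form of the classical loop decomposition \cite{La,LJ}, together with an inequality of Aldous--Shepp type.

\begin{lemma}\label{lem:loop}
Given $\Gamma$, the lengths $\tau_1,\ldots,\tau_K$ are independent, and $\tau_j$ is distributed as the sum of the points of a Poisson process on $(0,\infty)$ with some intensity measure $\nu_j$. The measure $\nu=\sum_j\nu_j$ satisfies $\int s\,\nu(ds)<\infty$ and
\begin{equation}\label{eq:AS}
\Big(\int se^{-zs}\,\nu(ds)\Big)^2\le \ell\int s^2e^{-zs}\,\nu(ds),\qquad z>0 .
\end{equation}
\end{lemma}

\begin{proof}
Consider a block that starts in $y_0$. The expectation of $e^{-z\tau}$, on the event that the block occupies exactly the sequence $(y_0,\ldots,y_k)$, is
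\begin{equation}\label{eq:weight}
\prod_{i=0}^{k}\frac1{\omega+z-C_{y_iy_i}}\ \prod_{i=0}^{k-1}C_{y_iy_{i+1}},
\end{equation}
multiplied by $\omega$ if we require it to end in a mark, and by $(-C\one)_{y_k}$ if we require it to end in absorption.

A sequence has loop erasure $\gamma=(x_1,\ldots,x_m)$ exactly when it consists of closed walks from $x_i$ to $x_i$ that avoid $x_1,\ldots,x_{i-1}$, for $i=1,\ldots,m$, joined by the steps $x_i\to x_{i+1}$. The closed walks may be trivial, and the decomposition is unique. Let $C_i$ be $C$ with the rows and columns $x_1,\ldots,x_{i-1}$ deleted, and put
\[
F_i(z)=\frac1{[(zI-C_i)^{-1}]_{x_ix_i}}=\frac{\det(zI-C_i)}{\det(zI-C_{i+1})},\qquad F_\gamma=\prod_{i=1}^mF_i ,
\]
with the empty determinant equal to $1$. Summing \eqref{eq:weight} over the closed walks gives $\prod_{i<m}C_{x_ix_{i+1}}/F_\gamma(\omega+z)$. The first and last states of each block are determined by $\Gamma$. Hence the Markov property at the marks yields
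\[
\E\big[e^{-\sum_jz_j\tau_j}\mid\Gamma\big]=\prod_{j=1}^K\frac{F_{\gamma_j}(\omega)}{F_{\gamma_j}(\omega+z_j)},\qquad z_j\ge0,
\]
which proves independence.

The product defining $F_\gamma$ telescopes, so that
\[
(\log F_\gamma)'(z)=\int_0^\infty e^{-zs}k_\gamma(s)\,ds,\qquad k_\gamma(s)=\tr e^{Cs}-\tr e^{C_{m+1}s}.
\]
Deleting states only decreases transition probabilities, so $0\le k_\gamma\le p$. With $\nu_j(ds)=e^{-\omega s}k_{\gamma_j}(s)\,ds/s$ we obtain
\[
\frac{F_{\gamma_j}(\omega)}{F_{\gamma_j}(\omega+z)}=\exp\Big(-\int(1-e^{-zs})\,\nu_j(ds)\Big).
\]
This is the Laplace transform of the stated Poisson sum, and $\int s\,\nu_j(ds)\le p/\omega$.

Finally, the Schur complement formula gives
\[
F_i(z)=z-C_{x_ix_i}-\int_0^\infty e^{-zs}\,\mathbf u\,e^{C_{i+1}s}\,\mathbf v\,ds,
\]
where the non-negative vectors $\mathbf u$ and $\mathbf v$ hold the off-diagonal entries of row and column $x_i$ of $C_i$. Thus the positive function $F_i$ is concave on $(0,\infty)$, and therefore $((\log F_i)')^2\le-(\log F_i)''$. Up to a constant, $\phi(z)=\int(1-e^{-zs})\,\nu(ds)$ is a sum of $\ell$ functions of the form $\log F_i(\omega+z)$. The Cauchy--Schwarz inequality gives $(\phi')^2\le-\ell\,\phi''$, which is \eqref{eq:AS}.
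\end{proof}

\paragraph*{Overshoots of Poisson sums:} Let $\Pi$ be a Poisson process on $(0,\infty)$ with intensity $\nu$, where $\int s\,\nu(ds)<\infty$, and let $Y$ be the sum of its points. For measurable $g,\psi\ge0$, write $\Pi(g)=\sum_{s\in\Pi}g(s)$. We use Campbell's formula (\cite{Ki}, Section~3.2) and Mecke's formula (\cite{LP}, Theorem~4.1):
\[
\log\E\, e^{\Pi(g)}=\int(e^g-1)\,d\nu,\qquad \E[\psi(Y)\,\Pi(g)]=\int g(s)\,\E\psi(Y+s)\,\nu(ds).
\]
If $\xi$ is a random variable with values in $[0,1]$ and $\E\xi>0$, then Jensen's inequality and Campbell's formula give the entropy inequality
\begin{equation}\label{eq:ent}
\frac{\E[\xi\,\Pi(g)]}{\E\xi}\le\log\frac{\E[\xi\, e^{\Pi(g)}]}{\E\xi}\le\log\frac1{\E\xi}+\int(e^g-1)\,d\nu .
\end{equation}
The next lemma says that if $Y$ typically overshoots a level by very little, then its small points can carry it to that level only when $\ell$ is large or the level is rarely reached.

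\begin{lemma}\label{lem:over}
Suppose that $\nu$ satisfies \eqref{eq:AS}. Let $0<\eps\le1/10$, and let $t>0$ satisfy $\Pl(Y>t)>0$. Put
\[
a=-\log\big(\eps\,\Pl(Y>t)\big),\qquad b=\E[Y-t\mid Y>t],
\]
and let $Y_\eps$ be the sum of the points of $\Pi$ in $(0,\eps^2]$. Then
\[
\E[Y_\eps\mid Y>t]\le b\,\big((1+3\eps)\sqrt{2\ell a}+6a\big)+3\eps a .
\]
\end{lemma}

\begin{proof}
Choose $\Lambda>0$ with $\E[e^{-\Lambda(Y-t)}\mid Y>t]=1-\eps$. Since $1-e^{-x}\le x$, we have $\Lambda\ge\eps/b$. Let $\psi(y)=1-e^{-\Lambda(y-t)_+}$, so that $\E\psi(Y)=e^{-a}$. Keeping only the event $\{Y>t\}$ in the numerator, we get for $s\ge0$
\[
\frac{\E\psi(Y+s)}{\E\psi(Y)}\ge\frac{1-(1-\eps)e^{-\Lambda s}}{\eps}\ge\rho(s):=1+\frac{1-\eps}{\eps}\big(1-e^{-\eps s/b}\big).
\]
Here $\rho(s)\le1+s/b\le e^{s/b}$, and hence $(\log\rho)'(s)\ge(1-\eps)e^{-2s/b}/b$. Setting $z=2/b$ and integrating,
\[
\log\rho(s)\ge g(s):=\frac{1-\eps}{2}\,(1-e^{-zs}).
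\]
Apply \eqref{eq:ent} with this $g$ and $\xi=\psi(Y)$. By Mecke's formula its left side is at least $\int ge^g\,d\nu$. All integrals are finite, since $g$ is bounded and $g(s)\le s/b$. Thus $\int(ge^g-e^g+1)\,d\nu\le a$. As $xe^x-e^x+1\ge x^2/2$ for $x\ge0$,
\begin{equation}\label{eq:V}
V:=\int(1-e^{-zs})^2\,\nu(ds)\le\frac{8a}{(1-\eps)^2}\le10a .
\end{equation}
From \eqref{eq:AS}, \eqref{eq:V} and $x^2e^{-x}\le(1-e^{-x})^2$ we obtain
\[
\int se^{-zs}\,\nu(ds)\le\frac{\sqrt{\ell V}}{z}\le\frac{b\sqrt{2\ell a}}{1-\eps}.
\]
Further, $1-e^{-x}\ge x/(1+x)$ implies $s(1-e^{-zs})\le(s+1/z)(1-e^{-zs})^2$. Therefore
\begin{equation}\label{eq:small}
\int_{(0,\eps^2]}s\,\nu(ds)\le\frac{b\sqrt{2\ell a}}{1-\eps}+10a\Big(\eps^2+\frac b2\Big).
\end{equation}
Now apply \eqref{eq:ent} again, with $\xi$ the indicator of $\{Y>t\}$, and with $g(s)=s/\eps$ on $(0,\eps^2]$ and $g=0$ elsewhere. Since $e^x-1\le(1+\eps)x$ on $[0,\eps]$,
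\[
\E[Y_\eps\mid Y>t]\le\eps a+(1+\eps)\int_{(0,\eps^2]}s\,\nu(ds).
\]
Inserting \eqref{eq:small} and using $\eps\le1/10$ completes the proof.
\end{proof}

\section{Main Results}\label{sec:main}

We begin with the example. Take integers $m,n\ge1$ and real numbers $M,\kappa>0$. The phase process moves around the cycle $1\to2\to\cdots\to m+n\to1$ with the following rates:
\begin{equation}\label{eq:example}
\begin{array}{l|cc}
 & \text{transition rate} & \text{event rate}\\ \hline
\text{active phases }1,\ldots,m & \kappa & \kappa M/m\\
\text{silent phases }m+1,\ldots,m+n & n & 0
\end{array}
\end{equation}
Then $\lambda^*=M/(1+m/\kappa)$, and $\bal$ is uniform on the active phases. An active phase is left without an event with probability $(1+M/m)^{-1}$. So the probabilities of reaching the silent phases without an event, from phase $1$ and from $\bal$, are respectively
\[
q=(1+M/m)^{-m}\qquad\text{and}\qquad\theta=\frac1m\sum_{i=1}^m(1+M/m)^{-i}=\frac{1-q}{M}.
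\]
The part of $\Ta$ that is spent in silent phases is therefore distributed as
\[
U=Z_1+\cdots+Z_G,\qquad \Pl(G\ge j)=\theta q^{j-1}\quad(j\ge1).
\]
Here $G,Z_1,Z_2,\ldots$ are independent, and each $Z_i$ is a copy of an Erlang variable $Z$ with $n$ stages and mean $1$. The law of $U$ does not depend on $\kappa$, and $\E U=1/M$. The rest of $\Ta$ has mean $1/\lambda^*-1/M=m/(\kappa M)$. Using \eqref{eq:palm}, we conclude that for $t>0$,
\begin{equation}\label{eq:limit}
\lim_{\kappa\to\infty}\Sa(t)=\Pl(U>t),\qquad\lim_{\kappa\to\infty}\Sp(t)=M\,\E(U-t)_+ .
\end{equation}

\begin{proposition}\label{prop:lower}
As $p\to\infty$, $\ p/R_p^2\le\log p+4\log\log p+O(1)$.
\end{proposition}

\begin{proof}
We have $\Pl(U>t)\ge\theta\,\Pl(Z>t)$ and $\E(U-t)_+\le\theta\,\E(Z-t)_++\theta q/(1-q)$. So if $m+n=p$, then \eqref{eq:limit} gives
\begin{equation}\label{eq:lower}
\frac1{R_p}\le M\Big(\E[Z-t\mid Z>t]+\frac{q}{(1-q)\,\Pl(Z>t)}\Big).
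\end{equation}
For large $p$ choose
\[
m=\lceil\log^2p\rceil,\quad n=p-m,\quad h=\sqrt{n\log n},\quad t=1+\frac hn,\quad M=\log n+2\log\log n .
\]
The density $f$ of $Z$ is proportional to $s^{n-1}e^{-ns}$. For $s\ge t$ we have $-(\log f)'(s)\ge n-n/t=h/t$, and hence $\E[Z-t\mid Z>t]\le t/h$.

For $u\ge0$ we have $f(1+u)\ge f(1)e^{-nu^2/2}/(1+u)$, and $f(1)\sim\sqrt{n/(2\pi)}$ by Stirling's formula. At $u=h/n+1/h$ the exponent satisfies $nu^2/2=\frac12\log n+O(1)$. Since $f$ decreases on $[t,\infty)$, it follows that
\[
\Pl(Z>t)\ge f(t+1/h)/h\ge c/h
\]
for an absolute constant $c>0$. Moreover, $q\le\exp(-M+M^2/(2m))=O(1/(h^2\log n))$. So the right side of \eqref{eq:lower} is at most $(M/h)(1+O(1/\log n))$, and
\[
\frac p{R_p^2}\le\frac pn\cdot\frac{M^2}{\log n}\Big(1+O\Big(\frac1{\log n}\Big)\Big)=\log p+4\log\log p+O(1).\qedhere
\]
\end{proof}

The example uses each silent phase once to time a sharp deadline. One might hope to do better by passing through the same phases many times, since a longer sum of exponentials is relatively more precise. The next theorem shows that neither this nor any other structure helps at leading order. The idea is that a chain which can return to a phase may also make one return too many, and this spoils the deadline. So late returns must be rare, and each one uses up part of the tail probability that \eqref{eq:jensen} guarantees.

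\begin{theorem}\label{thm:PH}
Let $T$ be phase-type of order $p$, and let $t>0$ satisfy $\E(T-t)_+\ge e^{-t}$. Define $r$ by $\E[T-t\mid T>t]=1/r$. If $r\ge e^{15}$, then
\[
p\ge2r^2\,(\log r-5\log\log r-31).
\]
\end{theorem}

\begin{proof}
Put
\[
\eps=\frac1{\log r},\qquad\omega=\eps^{-3},\qquad\beta=\frac{\eps^5r}2,\qquad L=\log\beta .
\]
The assumption $r\ge e^{15}$ ensures that $\eps\le1/15$, $\beta>2$ and $\eps r\ge6$.

\smallskip\noindent\emph{Step 1: Removing phases with likely late returns.}
For a transient state $x$ let
\[
u_x(s)=\Pl_x\big(X(s')=x\text{ for some }s'\ge s\big),
\]
and let $B$ be the set of $x$ such that $s\,u_x(s)>1/(\eps r)$ for some $s>0$. Take such $x$ and $s$. The strong Markov property at the first time $s'\ge s$ with $X(s')=x$ gives, for every real $v$,
\[
\E_x(T-v)_+\ge s\,u_x(s)\,\Pl_x(T>v)\ge\frac{\Pl_x(T>v)}{\eps r}.
\]
Let $\zeta\ge0$ be the first time at which $X$ is in $B$. Applying the last inequality at time $\zeta$, with $v=t-\zeta$, we get
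\[
\Pl(\zeta<\infty,\ T>t)\le\eps r\,\E(T-t)_+=\eps\,\Pl(T>t).
\]
Thus $\Pl(T\wedge\zeta>t)\ge(1-\eps)\,r\,\E(T-t)_+$, while $\E(T\wedge\zeta-t)_+\le\E(T-t)_+$. We now absorb the chain on entering $B$, and from here on $X$, $T$ and $u_x$ refer to the modified chain. It has at most $p$ transient states, and it satisfies
\begin{equation}\label{eq:pruned}
\Pl(T>t)\ge(1-\eps)\,r e^{-t},\qquad\E[T-t\mid T>t]\le\frac1{(1-\eps)r},\qquad u_x(s)\le\frac1{\eps rs}.
\end{equation}

\smallskip\noindent\emph{Step 2: The cost of reusing phases.}
Cut the path at marks of rate $\omega$, and define $\Gamma$ and $\ell$ as in Section~\ref{sec:pre}. Let $J_x$ be the number of blocks during which $x$ is occupied. Starting from $x$, the probability of occupying $x$ at or after the next mark is $\int_0^\infty\omega e^{-\omega s}u_x(s)\,ds$. Write $\delta=\omega/(\eps r)=\eps^{-4}/r<1$. By \eqref{eq:pruned}, this probability is at most
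\[
\int_0^\infty e^{-y}\min(1,\delta/y)\,dy\le\delta\,\big(2+\log(1/\delta)\big)\le\delta\log r=\frac1{2\beta}.
\]
Apply the strong Markov property at the first occupation of $x$ in each successive block that contains one. This gives $\Pl(J_x\ge j)\le(2\beta)^{1-j}$ for $j\ge1$, and so $\E\beta^{J_x}\le1+2\beta\le3\beta$. The states of a loop erasure are distinct, so $\ell\le\sum_{x=1}^pJ_x$, where $J_x=0$ for $x\in B$. By convexity,
\begin{equation}\label{eq:reuse}
\E\,\beta^{\ell/p}\le\frac1p\sum_{x=1}^p\E\,\beta^{J_x}\le3\beta .
\end{equation}

Write $\Eh$ for expectation conditional on $\{T>t\}$. For the values of $\Gamma$ with $\Pl(T>t\mid\Gamma)>0$, define
\[
a=-\log\big(\eps\,\Pl(T>t\mid\Gamma)\big),\qquad b=\Eh[T-t\mid\Gamma].
\]
Bayes' rule, \eqref{eq:pruned} and \eqref{eq:reuse} give
\[
\Eh\big[e^a\beta^{\ell/p}\big]\le\frac{\E\,\beta^{\ell/p}}{\eps\,\Pl(T>t)}\le\frac{3\eps^4}{2(1-\eps)}\,e^t\le e^t .
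\]
By Jensen's inequality, $\Eh[a+L\ell/p]\le t$. Also $\sqrt{2\ell a}\le\sqrt{p/(2L)}\,(a+L\ell/p)$, by the inequality of arithmetic and geometric means. Hence
\begin{equation}\label{eq:budget}
\Eh\,a\le t,\qquad\Eh\sqrt{2\ell a}\le t\sqrt{\frac p{2L}},\qquad\Eh\,b\le\frac1{(1-\eps)r},
\end{equation}
where the last bound restates part of \eqref{eq:pruned}.

\smallskip\noindent\emph{Step 3: Small points cover most of $[0,t]$.}
By Lemma~\ref{lem:loop} we may enlarge the probability space so that $\tau_j$ is the sum of the points of $\Pi_j$, where given $\Gamma$ the $\Pi_j$ are independent Poisson processes with intensities $\nu_j$. To do so, sample each $\Pi_j$ independently from its conditional law given that its sum is $\tau_j$. Let $\Pi$ be their superposition. Its points sum to $T$. As in Lemma~\ref{lem:over}, let $Y_\eps$ be the sum of those in $(0,\eps^2]$.

Let $W$ be the length of the part of $[0,t]$ covered by intervals $[\sigma_{j-1},\sigma_j)$ of length greater than $\eps^2$. The interval covering a fixed time has mean length at most $2/\omega=2\eps^3$, so Markov's inequality gives $\E W\le2\eps t$. Since $W$ depends only on the marks, it is independent of $T$, and $\Eh W\le2\eps t$ too.

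If $\sigma_j-\sigma_{j-1}\le\eps^2$, then every point of $\Pi_j$ is at most $\eps^2$, so all of $\tau_j$ is counted in $Y_\eps$. On $\{T>t\}$ the blocks cover $[0,t]$, and therefore
\begin{equation}\label{eq:cover}
t\le Y_\eps+W .
\end{equation}

\smallskip\noindent\emph{Step 4: Combining the estimates.}
Take $\Eh[\,\cdot\mid\Gamma]$ in \eqref{eq:cover} and apply Lemma~\ref{lem:over} given $\Gamma$. We obtain $t\le bA+H$, where
\[
A=(1+3\eps)\sqrt{2\ell a}+6a,\qquad H=3\eps a+\Eh[W\mid\Gamma].
\]
As $H\ge0$, we have $t-H\le\min(t,bA)\le\sqrt{t\,bA}$. Further, $\Eh H\le5\eps t$. The Cauchy--Schwarz inequality and \eqref{eq:budget} now give
\[
(1-5\eps)^2t^2\le t\;\Eh b\;\Eh A\le\frac{t^2}{(1-\eps)r}\Big((1+3\eps)\sqrt{\frac p{2L}}+6\Big).
\]
Since $(1-5\eps)^2(1-\eps)\ge1-11\eps$ and $6\le\eps r$, it follows that $\sqrt{p/(2L)}\ge(1-15\eps)\,r$. Using $\eps L\le1$,
\[
p\ge2r^2L\,(1-30\eps)\ge2r^2(L-30).
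\]
Finally, $L=\log r-5\log\log r-\log2$.
\end{proof}

Together, the example and Theorem~\ref{thm:PH} determine the growth of $R_p$, including the leading constant.

\begin{theorem}\label{thm:main}
$R_p$ is finite for every $p$. As $p\to\infty$,
\[
\log p-11\log\log p-O(1)\ \le\ \frac p{R_p^2}\ \le\ \log p+4\log\log p+O(1).
\]
In particular $R_p\sim\sqrt{p/\log p}$, and for every sufficiently large $p$ there is an irreducible MMPP of order $p$ that violates (IV).
\end{theorem}

\begin{proof}
Take an MMPP of order $p$ and $t>0$, and let $r=\Sa(t)/\Sp(t)$. By rescaling time we may assume that $\lambda^*=1$. Then \eqref{eq:palm} and \eqref{eq:jensen} give
\[
\E(\Ta-t)_+\ge e^{-t},\qquad\E[\Ta-t\mid\Ta>t]=1/r .
\]
The variable $\Ta$ is phase-type of order $p$. By Theorem~\ref{thm:PH}, either $r<e^{15}$ or
\begin{equation}\label{eq:final}
p/r^2\ge2\log r-10\log\log r-62 .
\end{equation}
This shows that $R_p<\infty$. For large $p$, Proposition~\ref{prop:lower} gives $R_p\ge\sqrt{p/(2\log p)}>e^{15}$, so by continuity \eqref{eq:final} holds with $r=R_p$. Its right side is increasing for $r>e^5$. Evaluating it at $\sqrt{p/(2\log p)}$ gives the first inequality of the theorem. The second is Proposition~\ref{prop:lower}.
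\end{proof}

The zero rates in \eqref{eq:example} are only a convenience. For fixed $t$ the ratio $\Sa(t)/\Sp(t)$ is continuous in $(Q,D)$. Hence $R_p$ is unchanged if all event rates and all transition rates are required to be positive.

\section{Order-Free Bounds for MMPP}\label{sec:free}

Theorem~\ref{thm:main} rules out repairing (IV) by a constant factor on the probabilities. A constant factor on the times does work, and so does an additive constant. The cyclic example identifies the best value of each. Let
\[
\Delta=\max_{M>0}\Big(\frac{1-e^{-M}}M-e^{-M}\Big)=0.2984\ldots
\]

\begin{proposition}\label{prop:free}
Every irreducible MMPP satisfies
\[
\Ta\le_{\rm st}2\,\Tp\qquad\text{and}\qquad\Sa(t)\le\Sp(t)+\Delta\quad\text{for all }t\ge0 .
\]
Neither $2$ nor $\Delta$ can be replaced by a smaller constant that is valid for all orders.
\end{proposition}

\begin{proof}
Assume that $\lambda^*=1$ and $t>0$. Since $\Sa$ is non-increasing, \eqref{eq:palm} gives
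\begin{equation}\label{eq:chord}
\Sa(t)\le\frac{1-\Sp(t)}t .
\end{equation}
Write $\Sp(t)=e^{-M}$. Then $0<M\le t$ by \eqref{eq:jensen}, so $\Sa(t)\le(1-e^{-M})/M$. This proves the additive bound.

Next let $v=\Sa(2t)$. By \eqref{eq:palm} and \eqref{eq:jensen}, $\Sp(t)\ge\Sp(2t)+tv\ge e^{-2t}+tv$. So $v\le\Sp(t)$ follows once we show that $(1-t)v\le e^{-2t}$. This is clear for $t\ge1$. For $t<1$ we have $e^{2t}\le(1+t)/(1-t)$, so \eqref{eq:chord} and \eqref{eq:jensen} give
\[
(1-t)v\le e^{-2t}\,\frac{(1-t)(e^{2t}-1)}{2t}\le e^{-2t}.
\]

For sharpness, fix $M$ in \eqref{eq:example}, let $\kappa\to\infty$, and then let $m,n\to\infty$. Then $q\to e^{-M}$ and $Z\to1$ in probability. Since $\theta\,\Pl(Z>t)\le\Pl(U>t)\le\theta$, equations \eqref{eq:limit} and \eqref{eq:palm} give, for $0<t<1$,
\[
\Sa(t)\to\frac{1-e^{-M}}M,\qquad\Sp(t)\to1-(1-e^{-M})\,t .
\]
Letting $t\uparrow1$ shows that $\Delta$ is best possible. Now suppose that $\Ta\le_{\rm st}c\,\Tp$ for all MMPPs, where we may take $c\ge1$. Passing to the same limits in $\Sa(t)\le\Sp(t/c)$ yields
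\[
\frac{1-e^{-M}}M\le1-\frac{1-e^{-M}}c .
\]
As $M\downarrow0$ the two sides are $1-M/2+O(M^2)$ and $1-M/c+O(M^2)$. Hence $c\ge2$.
\end{proof}

\section{Conclusion}\label{sec:end}

The stochastic order that Asanjarani and Nazarathy proved for two phases extends to all irreducible MMPPs if $\Tp$ is doubled. Without rescaling, its worst violation over MMPPs of order $p$ is a factor asymptotic to $\sqrt{p/\log p}$, and a single directed cycle is asymptotically extremal.

Our estimates are asymptotic and do not give the value of $R_p$ at any particular small order. They also leave the second-order term open: we only know that $(p/R_p^2-\log p)/\log\log p$ has all its limit points in $[-11,4]$.

The upper bounds use the diagonal form of $D$ only through \eqref{eq:jensen}. They therefore hold for every irreducible Markovian arrival process of order $p$ that satisfies $\Pl(\Tp>t)\ge e^{-\lambda^*t}$ for all $t$. By Proposition~\ref{prop:lower}, the worst case in this larger class is asymptotically the same as for MMPPs.

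\end{document}
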